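# Additive quantile regression in ultra-high dimension without sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that heterogeneity in an additive quantile regression model can be recovered in ultra-high dimension with no sparsity assumption. The model holds at every quantile level, all $p$ covariates may be active, and the covariates follow a Gaussian copula with unknown correlation matrix. When $p$ is much larger than $n$, no conditional quantile can be estimated. Nevertheless, a sample of order $\log p$ suffices to select the covariates whose effects change with the level. If there are at least two such covariates, it also suffices to estimate differences of conditional quantiles to any fixed accuracy. The order $\log p$ and the number two are both sharp. In linear quantile regression, differences of slope vectors can be estimated with no condition on the heterogeneity. The proofs rest on a rigidity theorem: adding Gaussian noise destroys the additivity of conditional quantiles unless at most one covariate is heterogeneous. For the linear model with independent covariates we also give a fast selection algorithm and its sharp signal threshold.

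**Keywords:** Quantile regression; Additive models; Heterogeneity; Dense signals; Deconvolution.

## 1. Introduction

Let $\{y_i,\mathbf z_i\}_{i=1}^n$ be independent copies of $(y,\mathbf z)\in\mathbb R\times[0,1]^p$, and let $Q(\tau\mid\mathbf z)$ be the $\tau$th conditional quantile of $y$. We study the model

$$Q(\tau\mid\mathbf z)=\alpha(\tau)+\sum_{j=1}^p g_j(z_j,\tau),\qquad \int_0^1g_j(z,\tau)\,dz=0,\qquad 0<\tau<1. \tag{1}$$

None of the components is assumed to vanish. Our target is the *contrast*

$$H(\tau\mid\mathbf z)=Q(\tau\mid\mathbf z)-Q(1/2\mid\mathbf z)=a(\tau)+\sum_{j=1}^p h_j(z_j,\tau), \tag{2}$$

where $a(\tau)=\alpha(\tau)-\alpha(1/2)$ and $h_j(z,\tau)=g_j(z,\tau)-g_j(z,1/2)$. It is the conditional quantile function of the regression error, so it contains everything that quantile regression adds to median regression. Covariate $j$ is *heterogeneous* if $h_j\not\equiv0$.

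Heterogeneity is a principal reason for using quantile regression in high dimension (Wang et al., 2012), and the existing theory reaches it through sparsity. Sherwood and Maidman (2022) proved an oracle property for (1) with $o(\log n)$ active covariates, allowing the active set to depend on $\tau$. Kato (2011) and Lv et al. (2018) gave estimation bounds for sparse additive models. For linear models, Belloni and Chernozhukov (2011), Zheng et al. (2015) and Jacobson et al. (2026) obtained results uniformly over $\tau$, again under sparsity. Madrid Padilla and Chatterjee (2022) replaced sparsity with an $\ell_1$ bound. All of these methods estimate the quantile functions themselves, and a contrast is obtained by subtraction.

That route is closed when there are very many weak effects, as in the dense genomic setting simulated by Wu et al. (2026). We show that the contrast remains accessible. Uniformly consistent estimation of $H$ is possible exactly when $\log p=o(n)$, provided two covariates have heterogeneity bounded away from zero. Selection of the heterogeneous covariates needs no such proviso. By comparison, in homoscedastic linear regression with dense coefficients, even the proportion of variance due to noise cannot be estimated once $p/n^2\to\infty$ (Verzelen and Gassiat, 2018). Heterogeneity removes this barrier.

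The argument has three steps. First, quantile curves cannot cross, and this bounds the sum of the $L_1$ norms of the $h_j$. The inequality underlies the constraints of Bondell et al. (2010), and Szendrei et al. (2024) interpreted it as a fused lasso. It places no restriction on the median. Second, the weak components of the median act together like Gaussian noise of unknown variance. Third, this noise must be separated from an error distribution that is unknown and may itself be Gaussian.

The third step is the main difficulty. The closest work is Hausman et al. (2021), who identified a fixed dimensional linear quantile model with an error in the response. They allow non-Gaussian errors, but use linearity and a monotonicity condition on a coefficient function. Our components are arbitrary continuous functions and no moments need exist. We continue the conditional distribution functions to the complex plane and show that their critical values cannot move with two covariates at once.

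Section 2 states the rigidity theorem. Section 3 gives the estimation and selection results and the lower bounds. Section 4 describes the estimators, and Section 5 concludes. Proofs are in the Appendix.

## 2. Two Covariate Model

Throughout, $U$ is uniform on $(0,1)$ and $N$ is standard normal. They are independent of each other and of the covariates.

**Definition 1** *An additive family is a collection of quantile functions*
$$Q(\tau\mid s,t)=A_0(\tau)+A_1(s,\tau)+A_2(t,\tau),\qquad (s,t)\in[0,1]^2,$$
*with $A_1$ and $A_2$ continuous. We call $s$ a location covariate if changing $s$ only translates the distribution, and likewise for $t$.*

**Theorem 2** *Let $Q$ and $\tilde Q$ be additive families and let $\rho>0$. Suppose that, for every $(s,t)$, the law of $\tilde Q(U\mid s,t)$ is a translate of the law of $Q(U\mid s,t)+\rho N$. Then $s$ or $t$ is a location covariate in both families.*

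Gaussian errors give a simple illustration. Adding noise changes a scale $\lambda_1(s)+\lambda_2(t)$ into $[\{\lambda_1(s)+\lambda_2(t)\}^2+\rho^2]^{1/2}$, which is additive only if $\lambda_1$ or $\lambda_2$ is constant. Theorem 2 says that no choice of conditional distributions avoids this obstruction. In particular, an additive quantile model with two heterogeneous covariates is identified when its response has Gaussian measurement error of unknown variance.

## 3. Estimation and Variable Selection

Fix $\kappa\ge1$, $r\in(0,1]$ and a continuous function $M:(0,1)\to(0,\infty)$. The function $M$ may grow arbitrarily fast at the endpoints.

**Condition 1** *(Condition on the covariates) We have $z_j=\Phi(x_j)$ with $\mathbf x\sim N(\mathbf 0,\Sigma)$, where $\Sigma$ is an unknown correlation matrix with eigenvalues in $[1/\kappa,\kappa]$.*

**Condition 2** *(Condition on the components) For all $j,z,z'$ and $\tau$, $|g_j(z,\tau)-g_j(z',\tau)|\le M(\tau)|z-z'|^r$.*

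**Condition 3** *(Condition on the scale) We have $E\,Q(1/2\mid\mathbf z)^2\le M(1/2)^2$, and $\alpha(\tau')-\alpha(\tau)\le\int_\tau^{\tau'}M$ for $\tau<\tau'$.*

Condition 1 includes independent covariates and the simulation design of Sherwood and Maidman (2022). Condition 2 allows any positive degree of smoothness. Condition 3 bounds the second moment of the median and the speed of the intercept. It allows all $p$ components of the median to have size $p^{-1/2}$. The errors need not have a density or any moment.

Let $\mathcal P_p$ be the class of models (1) that satisfy Conditions 1–3. By continuity, $Q(\cdot\mid\mathbf z)$ is nondecreasing for every $\mathbf z\in[0,1]^p$. Let $\mathcal L_p$ be the subclass of linear models, in which $g_j(z_j,\tau)=\beta_j(\tau)\tilde z_j$ with $\tilde z_j=\sqrt{12}(z_j-1/2)$.

Fix $\mathcal T=[\tau_0,1-\tau_0]$ with $0<\tau_0<1/2$, and define

$$\|H\|_{\mathcal T}=\sup_{\tau\in\mathcal T}\Big\{a(\tau)^2+\sum_j\|h_j(\cdot,\tau)\|_2^2\Big\}^{1/2},\qquad \eta_j=\int_0^1\min\{1,\|h_j(\cdot,\tau)\|_2\}\,d\tau .$$

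Norms of functions are taken under Lebesgue measure. By (6) below, using the design distribution changes $\|H\|_{\mathcal T}$ by at most a factor $\sqrt\kappa$. Covariate $j$ is heterogeneous exactly when $\eta_j>0$. Write $\eta_{(1)}\ge\eta_{(2)}$ for the two largest values of $\eta_j$.

**Theorem 3** *For all $\varepsilon,\eta>0$ there is a constant $C$, depending only on $(\varepsilon,\eta,\tau_0,\kappa,r,M)$, with the following property. If $p\ge2$ and $n\ge C\log p$, there are an estimated model $\hat P\in\mathcal P_p$, with contrast $\hat H$, and an estimated set $\hat S$ such that under every $P\in\mathcal P_p$, with probability at least $1-e^{-n/C}$:*

*(1) $\{j:\eta_j(P)\ge\eta\}\subseteq\hat S\subseteq\{j:\eta_j(P)>0\}$;*

*(2) $\|\hat H-H\|_{\mathcal T}\le\varepsilon$ whenever $\eta_{(2)}(P)\ge\eta$ or $\eta_{(2)}(\hat P)\ge\eta$.*

*The conclusions persist if up to $n/C$ observations are replaced arbitrarily.*

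The condition $\eta_{(2)}(\hat P)\ge\eta$ is observable. The fitted model can therefore certify its own contrast, with no prior assumption on signal strength. Linear models need less.

**Theorem 4** *For all $\varepsilon,\eta>0$ there is a constant $C$ as in Theorem 3 such that, if $p\ge2$ and $n\ge C\log p$, some estimator $\hat P\in\mathcal L_p$ satisfies*
$$\sup_{\tau\in\mathcal T}\big\|\{\hat{\boldsymbol\beta}(\tau)-\hat{\boldsymbol\beta}(1/2)\}-\{\boldsymbol\beta(\tau)-\boldsymbol\beta(1/2)\}\big\|_2\le\varepsilon$$
*with probability at least $1-e^{-n/C}$ under every $P\in\mathcal L_p$. On the same event, $\|\hat H-H\|_{\mathcal T}\le\varepsilon$ if $\eta_{(1)}(P)\ge\eta$.*

Letting $\varepsilon$ decrease slowly gives uniform consistency whenever $\log p=o(n)$. The next result shows that this growth condition is necessary, that one heterogeneous covariate is not enough in Theorem 3, and that the quantile functions themselves remain out of reach.

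**Theorem 5** *Suppose $M(\tau)\ge M_0/\{\tau(1-\tau)\}$ for a sufficiently large absolute constant $M_0$. There is $c>0$, depending only on $\tau_0$, such that the following hold for every estimator, even if $\Sigma=I$ is known.*

*(1) Let $0<b\le1/2$, let $p$ be large, and let $n\le cb^{-2}\log p$. Under some $P\in\mathcal L_p$ with $\eta_{(2)}\ge cb$, we have $\|\hat H-H\|_{\mathcal T}\ge cb$ with probability at least $1/2$. Likewise, conclusion (1) of Theorem 3 with $\eta=cb$ fails with probability at least $1/2$ under some such $P$.*

*(2) Let $p/n^2\to\infty$. Under some $P\in\mathcal P_p$ with $\eta_{(1)}\ge c$, we have $\|\hat H-H\|_{\mathcal T}\ge c$ with probability at least $1/2-o(1)$.*

*(3) Let $p/n\to\infty$ and fix $\tau$. Under some $P\in\mathcal L_p$ with $\eta_{(2)}\ge c$, we have $\|\hat Q(\tau\mid\cdot)-Q(\tau\mid\cdot)\|_2\ge1/2$ with probability $1-o(1)$.*

## 4. Algorithm

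The estimator in Theorem 3 matches low dimensional characteristic functions. Let $\mathcal W_k$ be the set of vectors in $\mathbb R^{p+1}$ with at most $k$ nonzero entries, each of the form $\pm l/l'$ for integers $1\le l,l'\le k$. Define

$$d_k(P,P')=\max_{\boldsymbol\omega\in\mathcal W_k}\Big|(E_P-E_{P'})\exp\Big\{i\Big(\omega_0y+\sum_j\omega_jz_j\Big)\Big\}\Big|.$$

List a countable $d_k$-dense subset of $\mathcal P_p$. Let $\hat P$ be the first model on the list within distance $\delta/2$ of the empirical distribution, or the first model on the list if none is that close. Set $\hat S=\{j:\eta_j(\hat P)>\gamma\}$. The constants $k,\delta,\gamma$ are chosen in the proof and do not depend on $n$ or $p$. For Theorem 4 we use $\mathcal L_p$ in place of $\mathcal P_p$. Robustness to replaced observations is the usual benefit of a minimum distance construction (Donoho and Liu, 1988).

We do not claim that $\hat P$ can be computed efficiently. Selection is easy, however, in the linear model with $\Sigma=I$. There we may write $y=\alpha(U)+\sum_j\beta_j(U)\tilde z_j$, and

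$$V_j:=\operatorname{Var}\{\beta_j(U)\}=\tfrac54E\{y^2(\tilde z_j^2-1)\}-\{E(y\tilde z_j)\}^2. \tag{3}$$

This is a random coefficient moment identity in the spirit of Hildreth and Houck (1968). Estimate each expectation by the median of the means of $\lceil24\log p\rceil$ equal blocks, and set $\hat S=\{j:\hat V_j>\lambda\}$. The cost is $O(np)$.

**Theorem 6** *Consider the models in $\mathcal L_p$, $p\ge2$, with $\Sigma=I$ and $Ey^4\le B$. There are absolute constants $C_0,c_0>0$ with the following properties.*

*(1) If $n\ge C_0\log p$ and $\lambda=C_0(B\log p/n)^{1/2}$, then with probability at least $1-1/p$,*
$$\{j:V_j>2\lambda\}\subseteq\hat S\subseteq\{j:V_j>0\}.$$

*(2) Let $M$ be as in Theorem 5, let $B$ be sufficiently large, and suppose $p/n^2\to\infty$ and $\log p=o(n)$. For large $n$, no selector satisfies these inclusions with $2\lambda$ replaced by $c_0(\log p/n)^{1/2}$, uniformly with probability above $1/2$.*

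Thus the smallest standard deviation of $\beta_j(U)$ that permits selection without sparsity is of order $(\log p/n)^{1/4}$.

## 5. Conclusions

In a quantile model that is additive at all levels, the location of the response cannot be estimated in ultra-high dimension without further structure. The shape of its conditional distribution can be, as soon as two covariates affect that shape.

The results have limits. They use model (1) at every level and on the whole cube. The constant in Theorems 3 and 4 comes from compactness, so its dependence on $\varepsilon$ and $\eta$ is not explicit. Because a Gaussian deconvolution is involved, we expect that dependence to be poor. Explicit rates and an efficient algorithm for the nonlinear model remain open.

## 6. Appendix

The letters $c$ and $C$ denote positive constants whose values may change. We repeatedly use that convolution with a normal law is injective on probability measures.

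### 6.1 Proof of Theorem 2

Rescale so that $\rho=1$. Let $\mathcal G$ be the set of distribution functions $F(w)=\int\Phi(w-x)\,\mu(dx)$, with $\mu$ a probability measure. Each $F\in\mathcal G$ has positive derivative on $\mathbb R$ and extends to an entire function. Since $|F'(x+iy)|\le e^{y^2/2}$,

$$|F(x+iy)|\le2e^{y^2}. \tag{4}$$

By Vitali's theorem, weak convergence within $\mathcal G$ implies locally uniform convergence on $\mathbb C$.

Write $\operatorname{CV}(F)=\{F(w):F'(w)=0\}$ for the countable set of critical values, and put $\operatorname{SV}(F)=\operatorname{CV}(F)\cup\{0,1\}$. An *asymptotic value* is a limit of $F$ along a path tending to infinity. The first lemma uses the method of Carleman (1933).

**Lemma 7** *The only finite asymptotic values of $F\in\mathcal G$ are $0$ and $1$.*

**Proof** Suppose there is another. Its path eventually avoids $\mathbb R$. By symmetry we may take a simple path that starts at $0$ and otherwise lies in the upper half-plane. It divides that half-plane into domains $G_1$ and $G_2$, and $F$ is bounded on their boundaries.

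Lindelöf's theorem states that a bounded holomorphic function in such a domain cannot have different limits along the two boundary curves (Nevanlinna, 1970). Hence $F$ is unbounded in both domains. Choose $R\ge2$ larger than its boundary bound. Let $u_i=\log^+(|F|/R)$ in $G_i$ and $u_i=0$ elsewhere. Locally $u_i$ is zero or the positive part of a harmonic function. So $u_i^2$ is locally $C^{1,1}$ and $\Delta u_i^2=2|\nabla u_i|^2$ almost everywhere.

In coordinates $w=e^{\varrho+i\theta}$, inequality (4) gives $u_i\le e^{2\varrho}\sin^2\theta$. Define

$$m_i(\varrho)=\int_0^\pi u_i^2\,d\theta,\qquad \lambda_i(\varrho)^2=m_i^{-1}\int_0^\pi(\partial_\theta u_i)^2\,d\theta .$$

Then $m_i''=2\int\{(\partial_\varrho u_i)^2+(\partial_\theta u_i)^2\}d\theta$. Thus $m_i$ is convex, vanishes near $-\infty$, and eventually has positive derivative. For large $\varrho$, the Cauchy–Schwarz inequality gives

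$$m_i''\ge (m_i')^2/(2m_i)+2\lambda_i^2m_i\ge2\lambda_im_i'.$$

If $\{\theta:u_i>0\}$ has length $\theta_i$, Wirtinger's inequality gives $\lambda_i\ge\pi/\theta_i$. As $\theta_1+\theta_2\le\pi$, we have $\lambda_1+\lambda_2\ge4$. Integration yields

$$m_1'(\varrho)m_2'(\varrho)\ge c\exp\Big\{8\varrho+2\int_{\varrho_0}^\varrho(\lambda_1+\lambda_2-4)\Big\}.$$

On the other hand, $m_i'(\varrho)\le m_i(\varrho+1)\le Ce^{4\varrho}$. Therefore $\int_{\varrho_0}^\infty(\lambda_1+\lambda_2-4)<\infty$, and both $m_i'$ and $m_i$ are eventually at least $ce^{4\varrho}$.

Choose $\varrho\to\infty$ along a sequence on which $\lambda_1+\lambda_2\to4$. The profiles $e^{-2\varrho}u_i(\varrho,\cdot)$ are bounded in $H_0^1(0,\pi)$. Along a subsequence they converge weakly and uniformly to nonzero functions $\phi_i$ satisfying

$$\phi_1\phi_2=0,\qquad 0\le\phi_i\le\sin^2\theta,\qquad \sum_{i=1}^2\|\phi_i'\|_2/\|\phi_i\|_2\le4.$$

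Equality must hold in Wirtinger's inequality, with each positivity set an interval of length $\pi/2$. One $\phi_i$ is then a positive multiple of $\sin2\theta$ on $(0,\pi/2)$. This contradicts $\phi_i\le\sin^2\theta$ near zero. ■

Lemma 7 gives a *lifting property*. Every local inverse of $F$ continues along every path that avoids $\operatorname{SV}(F)$. If only the final point of the path lies in $\operatorname{SV}(F)$, and that point is not $0$ or $1$, the lift still has a finite limit.

Indeed, as the path approaches a point $v$, the cluster set of the lift is a connected subset of $F^{-1}(v)\cup\{\infty\}$. It is therefore one point, and Lemma 7 excludes infinity. If that point is not critical, the inverse extends holomorphically across $v$. We also use that a planar domain remains path connected after a countable set is removed.

The next lemma is a covering argument of a kind familiar in holomorphic dynamics (Eremenko and Lyubich, 1992).

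**Lemma 8** *Let $\{F_t:0\le t\le1\}\subset\mathcal G$ be weakly continuous in $t$. If $E=\bigcup_t\operatorname{SV}(F_t)$ is countable, then the $F_t$ differ only by location and scale.*

**Proof** Fix $v_0\in(0,1)\setminus E$. For a path $\Gamma$ in $\mathbb C\setminus E$ starting at $v_0$, let $w_t(\Gamma)$ be the endpoint of the continuation of the real inverse of $F_t$. It is continuous in $t$, by the implicit function theorem along the compact lifted path. If $\Gamma$ and $\Gamma'$ have the same endpoint, the set $\{t:w_t(\Gamma)=w_t(\Gamma')\}$ is closed. It is also open, because the roots are simple. Hence it is empty or all of $[0,1]$.

It follows that $T:w_0(\Gamma)\mapsto w_t(\Gamma)$ is a well defined injection on $\mathbb C\setminus F_0^{-1}(E)$, with $F_t\circ T=F_0$. Near each point of its domain, $T$ agrees with a local inverse of $F_t$ composed with $F_0$. So it extends to a univalent function on an open set with countable complement. Closed countable sets are removable for univalent functions, and thus $T$ is a Möbius map. On $\mathbb R$ it equals the increasing bijection $F_t^{-1}\circ F_0$, so it is affine. ■

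**Lemma 9** *Let $F_{00},F_{01},F_{10},F_{11}\in\mathcal G$ have quantile functions satisfying $Q_{00}+Q_{11}=Q_{01}+Q_{10}$. There do not exist values*
$$\zeta\in\operatorname{CV}(F_{01})\setminus\{\operatorname{SV}(F_{10})\cup\operatorname{SV}(F_{11})\},\qquad \chi\in\operatorname{CV}(F_{10})\setminus\{\operatorname{SV}(F_{01})\cup\operatorname{SV}(F_{11})\}.$$

**Proof** Suppose they exist. They are distinct, and neither is $0$ or $1$. Let $E$ be the union of the four sets $\operatorname{SV}(F_{ij})$, and write $F=F_{00}$.

The linear relation persists when the four inverses are continued along a path in $\mathbb C\setminus E$. Since $\mathbb C\setminus F_{ij}^{-1}(E)$ is path connected, every local inverse of $F_{ij}$ at a point outside $E$ belongs to such a quadruple.

*Step 1: $\zeta$ and $\chi$ are critical values of $F$.* Approach $\zeta$ along a segment that otherwise avoids $E$, using a quadruple whose branch $Q_{01}$ tends to a critical point. If $\zeta\notin\operatorname{CV}(F)$, the other three branches extend holomorphically across $\zeta$. Then so does $Q_{01}$, which is impossible at a critical point. The argument for $\chi$ is the same.

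*Step 2: a difference of branches.* Choose a ray $\ell$ from $\zeta$ that meets $E$ only at $\zeta$, and put $D=\mathbb C\setminus\ell$. Let $w_\chi$ be a critical point of $F$ over $\chi$. Take a short segment $[v_1,\chi]\subset D$ that meets $E$ only at $\chi$, and a quadruple whose branch $Q_{00}=A$ tends to $w_\chi$ along it. The branches $Q_{01}$ and $Q_{11}$ are holomorphic near $\chi$.

Shorten the segment if necessary, and go once round a small circle about $\chi$ that passes through $v_1$ and avoids $E$. This changes $A$ to a different branch $A^*$, and changes $Q_{10}=B$ to some $B^*$. The linear relation gives

$$\Delta:=A^*-A=B^*-B\not\equiv0,\qquad \Delta(v)\to0\ \text{ as }v\to\chi\text{ along the segment}. \tag{5}$$

*Step 3: a path to a critical point over $\zeta$.* By the lifting property, $F^{-1}(\ell)$ is a disjoint union of stars. A preimage of $\zeta$ of multiplicity $m$ is the centre of a star with $m$ arcs running to infinity. Such a star divides the plane into $m$ components, one for each sector at its centre.

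Let $\Omega$ be the component of $F^{-1}(D)$ containing $w_\chi$. If $\bar\Omega$ meets a star, then following one side of an arc shows that $\Omega$ contains a small sector at its centre. When $m=1$, it therefore contains both sides of the whole arc. If $\bar\Omega$ met only stars with $m=1$, it would be open as well as closed, and so would equal $\mathbb C$. This contradicts Step 1. Thus $\Omega$ contains a small sector at a critical point $w_\zeta$ over $\zeta$.

Join $A(v_1)$ to $w_\zeta$ by a path that lies in $\Omega\setminus F^{-1}(E)$ except at its end. Let $\Gamma$ be its image under $F$.

*Step 4: the contradiction.* Continue $A,A^*,B,B^*$ along $\Gamma$. Since $\zeta\notin\operatorname{SV}(F_{10})$, the difference $\Delta=B^*-B$ is holomorphic at $\zeta$. The identity $F(A^*)=F(A)$ therefore gives

$$F\{\psi(w)\}=F(w)\ \text{ near }w_\zeta,\qquad\text{where }\psi(w)=w+\Delta\{F(w)\}.$$

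We claim that $\Delta(\zeta)\ne0$. Otherwise $\psi$ fixes $w_\zeta$. In a local coordinate in which $F-\zeta$ is a pure power, $\psi$ is then a rotation. As $\psi'(w_\zeta)=1$, it is the identity, contrary to (5). Hence $w'=w_\zeta+\Delta(\zeta)$ is a different preimage of $\zeta$, and it does not lie on the star of $w_\zeta$.

Take $v_2$ on $\Gamma$ close to its end, and let $w$ be any preimage of $v_2$ near $w_\zeta$. Continue the inverse branch $A^\circ$ with $A^\circ(v_2)=w$ backwards along $\Gamma$, and then along $[v_1,\chi]$. The function $A^\circ+\Delta$ is also an inverse branch of $F$. By (5) and the lifting property, the two lifts have the same finite endpoint. Thus $w$ and $w+\Delta(v_2)$ are joined in $F^{-1}(D)$.

The point $w+\Delta(v_2)$ lies in a small disc about $w'$ that misses the star of $w_\zeta$. So $w$ is joined to $w'$ off this star. Every sector at $w_\zeta$ contains such a point $w$, and there are at least two sectors. This contradicts the fact that the star separates them. ■

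**Proof of Theorem 2** By injectivity of Gaussian convolution, the two families have the same location covariates. Suppose they have none. Let $F_{s,t}\in\mathcal G$ be the distribution function corresponding to $\tilde Q(\cdot\mid s,t)$.

*Reduction to a location-scale family.* Suppose that, for some $(s_1,t_1)$, both $\bigcup_s\operatorname{CV}(F_{s,t_1})$ and $\bigcup_t\operatorname{CV}(F_{s_1,t})$ are uncountable. For large $R$, the compact set

$$\{(s,F_{s,t_1}(w)):F_{s,t_1}'(w)=0,\ |w|\le R\}$$

has an uncountable second projection, which therefore carries a nonatomic probability measure. Draw $\zeta$ from that measure, and let $s_0$ be the least $s$ paired with it. Independently draw $(t_0,\chi)$ in the same way from the family $F_{s_1,t}$. Each set $\operatorname{SV}(F)$ is countable. Hence, almost surely, $\zeta$ and $\chi$ have the properties excluded by Lemma 9 for $F_{ij}=F_{s_i,t_j}$.

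After interchanging the covariates if necessary, $\bigcup_t\operatorname{CV}(F_{s,t})$ is therefore countable for every $s$. Choose $t,t'$ for which $\xi=\tilde Q(\cdot\mid s,t)-\tilde Q(\cdot\mid s,t')$ is not constant. By additivity, $\xi$ does not depend on $s$. By Lemma 8, every member of $\tilde Q$ is an affine function of $\xi$. Changing the sign of $\xi$ if necessary,

$$\tilde Q(\tau\mid s,t)=\lambda(s,t)\xi(\tau)+\text{const}(s,t),\qquad \lambda(s,t)=\lambda_1(s)+\lambda_2(t)>0,$$

where $\lambda_1$ and $\lambda_2$ are continuous and not constant.

*Exclusion of location-scale families.* By injectivity, $Q(\tau\mid s,t)-Q(1/2\mid s,t)$ is a function of $\lambda(s,t)$ alone. This function is continuous, and additivity makes its small second differences vanish. So it has the form $\gamma_1(\tau)+\lambda\gamma_0(\tau)$.

Put $\theta=1/\lambda$, which ranges over a nondegenerate interval $[\theta_0,\theta_1]$. Let $G_\theta$ be the distribution whose convolution with $N(0,\theta^2)$ is the law of $\xi(U)$. Its quantile function is $q_\theta=\gamma_0+\theta\gamma_1+\text{const}(\theta)$. Also $G_\theta=G_{\theta_1}*N(0,\theta_1^2-\theta^2)$.

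For $\theta<\theta_1$ these distributions are smooth, so $\gamma_0$ and $\gamma_1$ are smooth, and $\partial_\theta G_\theta=-\theta G_\theta''$. Put $I_\theta=G_\theta'\circ q_\theta=1/q_\theta'$. Implicit differentiation gives $\partial_\theta q_\theta=\theta I_\theta'$. Differentiating in $\tau$,

$$\gamma_1'=\theta I_\theta''=\theta\Big(\frac1{\gamma_0'+\theta\gamma_1'}\Big)''.$$

For fixed $\tau$ this is an identity between rational functions of $\theta$. If $\gamma_0'(\tau)\ne0$, setting $\theta=0$ gives $\gamma_1'(\tau)=0$. If $\gamma_0'(\tau)=0$, then $\gamma_1'(\tau)>0$ because $q_\theta'>0$. In either case $I_\theta''(\tau)\ge0$.

Thus $I_\theta$ is convex and positive on $(0,1)$. But it tends to zero at both endpoints, since the density of a Gaussian convolution vanishes at infinity. This is impossible. ■

### 6.2 Proofs of Theorems 3 and 4

Under Condition 1, centred functions $u_j$ satisfy

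$$\kappa^{-1}\sum_j\|u_j\|_2^2\le E\Big\{\sum_ju_j(z_j)\Big\}^2\le\kappa\sum_j\|u_j\|_2^2; \tag{6}$$

see Guo and Zhang (2022). Indeed, a Hermite expansion writes the middle term as a sum of quadratic forms in the entrywise powers of $\Sigma$. By Schur's product theorem, their eigenvalues lie in $[1/\kappa,\kappa]$.

Next let $\tau<\tau'$ and $u_j=g_j(\cdot,\tau')-g_j(\cdot,\tau)$. Evaluate $Q(\tau'\mid\mathbf z)\ge Q(\tau\mid\mathbf z)$ at a point that minimizes every $u_j$. Since $\|u_j\|_1\le-2\min u_j$,

$$\sum_j\|g_j(\cdot,\tau')-g_j(\cdot,\tau)\|_1\le2\{\alpha(\tau')-\alpha(\tau)\}\le2\int_\tau^{\tau'}M. \tag{7}$$

We append independent inactive covariates to each model, so that covariates are indexed by all positive integers. This does not change $d_k$.

**Lemma 10** *Let $\mathbf x_\nu$ be Gaussian sequences as in Condition 1. Let $W_\nu=\sum_{j>J_\nu}u_{\nu j}(x_{\nu j})$ be finite sums of centred terms, with $J_\nu\to\infty$, $b_\nu=\max_j\|u_{\nu j}\|_\infty\to0$ and $\sum_jEu_{\nu j}^2=O(1)$. Then every weak limit of $(W_\nu,\mathbf x_\nu)$ is jointly Gaussian.*

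**Proof** It suffices to treat $W_\nu+\mathbf t^\top\mathbf x_\nu$ for a fixed finitely supported $\mathbf t$. Drop the index $\nu$. Write $\mathbf x=\mathbf G+\varsigma\mathbf e$, where $\varsigma^2=1/(2\kappa)$ and $\mathbf e$ is a standard normal sequence independent of the Gaussian sequence $\mathbf G$. Put

$$\bar u_j(G_j)=E\{u_j(x_j)\mid G_j\},\qquad V=\sum_j\operatorname{Var}\{u_j(x_j)\mid G_j\}.$$

The upper bound in (6), applied to the correlation matrix of $\mathbf G$, gives $\operatorname{Var}V\le2\kappa b_\nu^2\sum_jEu_j^2\to0$. Along a subsequence, $V$ therefore converges in probability to a constant. Given $\mathbf G$, the variables $u_j(x_j)-\bar u_j(G_j)$ are independent and bounded by $2b_\nu$. By Lindeberg's theorem, the conditional law of their sum plus $\varsigma\mathbf t^\top\mathbf e$ converges in probability to a fixed normal law.

It remains to treat $L(\mathbf G)=\mathbf t^\top\mathbf G+\sum_j\bar u_j(G_j)$. Differentiating the Gaussian kernel gives $\|\bar u_j''\|_\infty\le Cb_\nu$ and $E\bar u_j'(G_j)^2\le CEu_j^2$. Hence $\|\nabla^2L\|_{\rm op}\le Cb_\nu$ and $E\|\nabla L\|^2=O(1)$. The function $\|\nabla L\|$ is $Cb_\nu$-Lipschitz, so its fourth moment is bounded by Gaussian concentration.

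Theorem 2.2 of Chatterjee (2009) bounds the total variation distance from $L$ to the normal law with the same mean and variance by

$$2\sqrt5\,\|\operatorname{Cov}\mathbf G\|_{\rm op}^{3/2}\,(E\|\nabla L\|^4)^{1/4}(E\|\nabla^2L\|_{\rm op}^4)^{1/4}/\operatorname{Var}L .$$

This tends to zero along subsequences on which $\operatorname{Var}L$ stays away from zero. If $\operatorname{Var}L\to0$, the limit is degenerate. In both cases the full limit is a convolution of normal laws. ■

**Lemma 11** *Let $P_\nu,P_\nu'\in\mathcal P_{p_\nu}$ satisfy $d_\nu(P_\nu,P'_\nu)\to0$. After relabelling the covariates in the same way in both models and passing to a subsequence, there are limits $H=(a,h_1,h_2,\dots)$ and $H'$ with the following properties.*

*(1) For every compact $\mathcal K\subset(0,1)$, $\|H_\nu-H\|_{\mathcal K}\to0$. Also $\sup_j|\eta_j(P_\nu)-\eta_j(H)|\to0$, and $\eta_j(H)\to0$ as $j\to\infty$. The same holds for the primed models.*

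*(2) $H$ and $H'$ have the same set $S$ of heterogeneous covariates.*

*(3) $H=H'$ if $|S|\ge2$, or if all the models are linear and $|S|\ge1$.*

**Proof** *Compactness.* Write $m_{\nu j}=g_{\nu j}(\cdot,1/2)$. By (6) and Condition 3, $\sum_j\|m_{\nu j}\|_2^2\le C$. For $\tau$ in a compact set, Condition 2 confines the components to a compact subset of $C[0,1]$, on which $L_1$ and uniform convergence coincide. By (7), the components are therefore locally equicontinuous in $(z,\tau)$.

Enumerate the rationals of $(0,1)$ as $\tau_1,\tau_2,\dots$. Give covariate $j$ the weight

$$\|m_{\nu j}\|_2^2+\sum_l2^{-l}\frac{\|h_{\nu j}(\cdot,\tau_l)\|_1}{1+|\int_{1/2}^{\tau_l}M|},$$

plus the same expression for $P_\nu'$. By (7) the total weight is bounded. Label the covariates by decreasing weight, so that the $j$th weight is at most $C/j$. As $j\to\infty$, both $\|m_{\nu j}\|_\infty$ and $\sup_{\tau\in\mathcal K}\|h_{\nu j}(\cdot,\tau)\|_\infty$ then tend to zero uniformly in $\nu$. Using $\|h\|_2^2\le\|h\|_\infty\|h\|_1$ and (7),

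$$\lim_{J\to\infty}\sup_\nu\sup_{\tau\in\mathcal K}\sum_{j>J}\|h_{\nu j}(\cdot,\tau)\|_2^2=0. \tag{8}$$

Pass to a subsequence along which, in both models, the intercept and each component converge locally uniformly and the correlation matrix converges entrywise. Part (1) follows from (8) and dominated convergence. By Fatou's lemma, the limits satisfy $\sum_j\|m_j\|_2^2<\infty$ and $\sum_j\|h_j(\cdot,\tau)\|_1<\infty$.

*The limit law.* Choose $J_\nu\to\infty$ so slowly that $\sum_{j\le J_\nu}\|m_{\nu j}-m_j\|_2^2\to0$. Put $W_\nu=\sum_{j>J_\nu}m_{\nu j}(z_j)$. Along a further subsequence, Lemma 10 gives a jointly Gaussian limit $(W,\mathbf x)$. Thus $W=E(W\mid\mathbf x)+\sigma N$ for some $\sigma\ge0$.

Represent the response as $y_\nu=Q_\nu(U\mid\mathbf z)$. By (6) and (8), the difference

$$y_\nu-\alpha_\nu(U)-\sum_{j\le J}g_{\nu j}(z_j,U)-W_\nu$$

tends to zero in probability as $\nu\to\infty$ and then $J\to\infty$. Hence $(y_\nu,\mathbf z_\nu)$ converges weakly to $(y,\mathbf z)$, where

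$$y=\Big\{\alpha(1/2)+\sum_jm_j(z_j)+E(W\mid\mathbf x)\Big\}+H(U\mid\mathbf z)+\sigma N. \tag{9}$$

Here $H(\tau\mid\mathbf z)=a(\tau)+\sum_jh_j(z_j,\tau)$. For almost every $\mathbf z$ this series converges for almost every $\tau$. Each partial sum is nondecreasing in $\tau$, as one sees by integrating out the remaining coordinates under Lebesgue measure before taking the limit. We use the left-continuous version, which is a quantile function. Its additive form is preserved when finitely many coordinates are changed.

*Comparison.* The primed models have a limit of the same form, with some $\sigma'$. Since $d_\nu\to0$, the two limits have the same law. By symmetry assume $\rho^2=\sigma^2-\sigma'^2\ge0$. Condition on $\mathbf z$ in (9) and deconvolve. For almost every $\mathbf z$,

$$\text{the law of }H'(U\mid\mathbf z)\text{ is a translate of the law of }H(U\mid\mathbf z)+\rho N. \tag{10}$$

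Given all other coordinates, any pair $(x_i,x_j)$ is Gaussian with covariance at least $\kappa^{-1}I$. We can therefore fix the other coordinates so that (10) holds for Lebesgue almost every $(z_i,z_j)$. By continuity it holds on all of $[0,1]^2$. On this square, $H$ and $H'$ are additive families.

Changing $z_j$ only translates one family exactly when it only translates the other. Because $h_j$ is centred and vanishes at $\tau=1/2$, this occurs exactly when $h_j\equiv0$. This proves (2).

If $|S|\ge2$, Theorem 2 gives $\rho=0$. If the models are linear and $j\in S$, substitute $z_j=(s+t)/2$. This produces additive families with no location covariate, and again $\rho=0$.

Finally, if $\rho=0$, then (10) says that $H'-H$ is constant in $\tau$ at each point of the square. Varying $z_j$ and using the two normalizations gives $h_j=h_j'$ for every $j$. Then $a=a'$, since both are continuous and vanish at $1/2$. ■

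**Proof of Theorems 3 and 4** We claim that there are $k,\delta,\gamma$, not depending on $p$, such that $d_k(P,P')\le\delta$ implies the following.

(a) If $\eta_{(2)}(P)\ge\eta$, then $\|H-H'\|_{\mathcal T}\le\varepsilon$.

(b) If $\eta_j(P)\ge\eta$, then $\eta_j(P')>\gamma$.

(c) If $\eta_j(P')>\gamma$, then $\eta_j(P)>0$.

(d) If both models are linear, their slope contrasts differ by at most $\varepsilon$ on $\mathcal T$. If also $\eta_{(1)}(P)\ge\eta$, then $\|H-H'\|_{\mathcal T}\le\varepsilon$.

If (a), (b) or (d) failed for every choice of constants, take counterexamples with $k=\nu$ and $\delta=\gamma=1/\nu$, and apply Lemma 11.

For (a), the limit has $|S|\ge2$, so $H=H'$, a contradiction. For (b), part (1) of the lemma shows that the relabelled indices $j$ stay bounded. One of them is then heterogeneous in $H$ but not in $H'$, contradicting part (2). For (d), either $S$ is nonempty and $H=H'$, or $S$ is empty and both slope contrasts tend to zero. The second case is excluded when $\eta_{(1)}\ge\eta$.

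With $\gamma$ now fixed, (c) follows by applying (b) with the models interchanged and $\gamma$ in place of $\eta$. This requires only increasing $k$ and decreasing $\delta$.

We have $|\mathcal W_k|\le\{1+2k^2(p+1)\}^k$. By Hoeffding's inequality, the empirical distribution is within $\delta/8$ of $P$ except with probability $4|\mathcal W_k|e^{-n\delta^2/256}$. This is at most $e^{-n/C}$ if $n\ge C\log p$ and $C$ is large. Replacing a fraction $\delta/8$ of the observations adds at most $\delta/4$ to the distance. On this event some listed model is within $\delta/2$ of the data, and so $d_k(P,\hat P)\le\delta$. Statements (a)–(d), with (a) used in both directions, give the two theorems. ■

### 6.3 Proof of Theorem 5

Take $\Sigma=I$ and $\epsilon=\Phi^{-1}(U)$. For part (1), consider the $\lfloor p/2\rfloor$ linear models

$$y=\{1+b(z_{2l-1}+z_{2l}-1)\}\epsilon .$$

Their heterogeneous sets are disjoint, they have $\eta_{(2)}\ge cb$, and their contrasts are more than $2cb$ apart. Each has Kullback–Leibler divergence at most $Cb^2$ from the model $y=\epsilon$. Fano's inequality proves both assertions.

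The other parts use the standard device of a dense random signal. Let $K=\lfloor p/2\rfloor$ and

$$m_{\boldsymbol\theta}(\mathbf z)=K^{-1/2}\sum_{j>p-K}\theta_j\tilde z_j,\qquad\boldsymbol\theta\sim N(\mathbf 0,I_K).$$

With probability tending to one, $\|\boldsymbol\theta\|_2^2\le2K$, and then all the models below satisfy Conditions 1–3.

Given the design, the vector $\{m_{\boldsymbol\theta}(\mathbf z_i)\}_{i\le n}$ is $N(\mathbf 0,\Lambda)$, where $E\|\Lambda-I_n\|_F^2\le n^2/K$. By Pinsker's inequality, its total variation distance from $N(\mathbf 0,I_n)$ is at most $C\|\Lambda-I_n\|_F$. Consequently, when $p/n^2\to\infty$,

$$\text{adding }m_{\boldsymbol\theta}(\mathbf z_i)\text{ or adding independent }N_i\text{ gives samples at total variation distance }o(1). \tag{11}$$

For part (2), compare $y=(1+z_1)\epsilon+m_{\boldsymbol\theta}(\mathbf z)$ with $y=\{1+(1+z_1)^2\}^{1/2}\epsilon$. By (11) they are asymptotically indistinguishable. Both have $\eta_1\ge c$, and their contrasts are a fixed positive distance apart.

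For part (3), add $m_{\boldsymbol\theta}$ to the first model of part (1), with $b=1/2$. Given the data, the projection of $\boldsymbol\theta$ on the null space of the $n\times K$ design matrix is standard normal, in dimension at least $K-n$. By Anderson's inequality, every estimator has $K^{-1}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\ge1/2$ with probability tending to one. Bessel's inequality transfers this bound to $\hat Q$. ■

### 6.4 Proof of Theorem 6

Write $y=R+\beta_j(U)\tilde z_j$, where $(R,U)$ is independent of $\tilde z_j$. The first four moments of $\tilde z_j$ are $0,1,0,9/5$, which gives (3). The two variables averaged in (3) have variances at most $4B$ and $3B^{1/2}$, and $|E(y\tilde z_j)|\le B^{1/4}$.

For a variable of variance $s^2$, the median of $L$ block means has error at most $Cs(L/n)^{1/2}$, except with probability $e^{-L/8}$ (Lugosi and Mendelson, 2019). A union bound gives $\max_j|\hat V_j-V_j|\le\lambda$ with probability at least $1-2p^{-2}$. This proves (1).

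For (2), let $b^4=c\log p/n$, which tends to zero. For $j\le p/2$ consider

$$y=\epsilon+b\sin\{\epsilon/(2b)\}\,\tilde z_j+m_{\boldsymbol\theta}(\mathbf z).$$

The right side is increasing in $\epsilon$, because $|\tilde z_j|\le\sqrt3$. It defines a model in the stated class whenever $\|\boldsymbol\theta\|_2^2\le2K$. Only covariate $j$ is heterogeneous, and $V_j\ge b^2/4$ for small $b$.

By (11) we may replace $m_{\boldsymbol\theta}$ with $N$. Writing $\varphi=\Phi'$, the conditional density of $y$ becomes

$$\int\varphi\big[y-e-b\tilde z_j\sin\{e/(2b)\}\big]\varphi(e)\,de .$$

Expand the first factor about $y-e$. The leading term gives the $N(0,2)$ density, and the second order remainder is at most $Cb^2e^{-y^2/5}$. The first order term is

$$-b\tilde z_j\int\varphi'(y-e)\varphi(e)\sin\{e/(2b)\}\,de .$$

One integration by parts bounds it by $Cb^2e^{-y^2/5}$ as well. The chi-squared divergence from $N(0,2)$ is therefore at most $Cb^4$. The sample has Kullback–Leibler divergence at most $Cc\log p$ from this common null model. For small $c$, Fano's inequality shows that $j$ cannot be identified with probability above $1/2$. ■

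## References

A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 39:82–130, 2011.

H. D. Bondell, B. J. Reich, and H. Wang. Noncrossing quantile regression curve estimation. *Biometrika*, 97:825–838, 2010.

T. Carleman. Sur une inégalité différentielle dans la théorie des fonctions analytiques. *Comptes Rendus de l'Académie des Sciences*, 196:995–997, 1933.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16:552–586, 1988.

A. Eremenko and M. Lyubich. Dynamical properties of some classes of entire functions. *Annales de l'Institut Fourier*, 42:989–1020, 1992.

Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150:1037–1058, 2022.

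J. Hausman, H. Liu, Y. Luo, and C. Palmer. Errors in the dependent variable of quantile regression models. *Econometrica*, 89:849–873, 2021.

C. Hildreth and J. P. Houck. Some estimators for a linear model with random coefficients. *Journal of the American Statistical Association*, 63:584–595, 1968.

T. Jacobson, D. Ham, and B. Sherwood. Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347, 2026.

K. Kato. Group lasso for high dimensional sparse quantile regression models. arXiv:1103.1458, 2011.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

S. Lv, H. Lin, H. Lian, and J. Huang. Oracle inequalities for sparse additive quantile regression in reproducing kernel Hilbert space. *Annals of Statistics*, 46:781–813, 2018.

O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109:751–768, 2022.

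R. Nevanlinna. *Analytic Functions*. Springer, 1970.

B. Sherwood and A. Maidman. Additive nonlinear quantile regression in ultra-high dimension. *Journal of Machine Learning Research*, 23:1–47, 2022.

T. Szendrei, A. Bhattacharjee, and M. E. Schaffer. Fused LASSO as non-crossing quantile regression. arXiv:2403.14036, 2024.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710, 2018.

L. Wang, Y. Wu, and R. Li. Quantile regression for analyzing heterogeneity in ultra-high dimension. *Journal of the American Statistical Association*, 107:214–222, 2012.

H. Wu, J. Wallin, and I. Ionita-Laza. Scalable ultra-high-dimensional quantile regression with genomic applications. arXiv:2601.02826, 2026.

Q. Zheng, L. Peng, and X. He. Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics*, 43:2225–2258, 2015.
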